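\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\oTV}{\overline{\mathrm{TV}}}
\newcommand{\oW}{\overline{W}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Universality of Involutive Generative Models\\ Before and After the Metropolis--Hastings Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
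\maketitle

\begin{abstract}
We determine which Markov kernels on $\R^n$ can be approximated by volume-preserving involutive neural networks with $m$ auxiliary variables. Spanbauer, Freer and Mansinghka proved that, with $m=n+6$, the proposals of such networks are universal for pointwise convergence in distribution. We prove that $m=1$ suffices, uniformly on compact sets and for every weakly continuous kernel, and that $m=n$ suffices for approximation in total variation. Both values are optimal. We then characterize, for every $m$ and every target density $p$, the limits of the kernels obtained after the accept--reject step. If the variance of the auxiliary Gaussian is scaled by a power of $p(x)$, every reversible kernel is a limit, with acceptance rate tending to one. With standard Gaussian noise this fails for every non-uniform target. We compute the worst-case error exactly, and show that it is asymptotic to $2D/\sqrt{\pi m}$, where $D$ is the mean absolute deviation of $\log p$ from its median.
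\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) draws approximate samples from a density $p$ by repeatedly proposing a move and then accepting or rejecting it. Neural MCMC methods learn the proposal \cite{song,levy,egorov}. A convenient way to do so is to append auxiliary noise to the state and apply a network that preserves volume and is its own inverse. The acceptance ratio is then a ratio of two known densities.

Spanbauer, Freer and Mansinghka \cite{sfm} introduced networks with these properties and proved that their proposals are universal approximators. They offered this as the reason why, with enough capacity, such networks should be able to learn arbitrarily good MCMC updates. Their theorem leaves two questions open. It uses $n+6$ auxiliary variables and gives convergence in distribution at each fixed state, so one can ask how much noise is needed and how strong the convergence can be. It also concerns only the proposed move, which may be rejected, so one can ask which updates the resulting chain can perform.

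\medskip
\noindent\textbf{Contributions.} This paper answers both questions.
\begin{enumerate}
\item It proves that one auxiliary Gaussian and two coupling blocks suffice to approximate any weakly continuous proposal kernel, uniformly on compact sets. For kernels with $L^1$-continuous densities, $n$ auxiliary Gaussians give convergence in total variation. None of these three numbers can be lowered (Theorem~\ref{thm:proposal}).
\item It identifies all limits of the Metropolis-corrected kernels, for any target and any auxiliary density, and shows that four coupling blocks reach every one of them (Theorem~\ref{thm:closure}).
\item It proves universality after the correction. With a single auxiliary Gaussian whose standard deviation is the unnormalized target density, every reversible kernel is a limit and the acceptance rate tends to one (Theorem~\ref{thm:scaled}).
\item It computes the worst-case error for the standard Gaussian noise used in \cite{sfm}. The error is positive for every $m$ unless the target is uniform, and its sharp asymptotic form is $2D/\sqrt{\pi m}$ (Theorem~\ref{thm:error}). For some simple targets, no volume-preserving involution with $n+6$ standard Gaussians comes close to independent sampling (Corollary~\ref{cor:corr}).
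\end{enumerate}

We first review earlier work (Section~\ref{sec:background}) and describe the networks (Section~\ref{sec:nets}). We then treat proposals (Section~\ref{sec:proposal}), corrected kernels in general (Section~\ref{sec:closure}), and corrected kernels with Gaussian noise (Section~\ref{sec:gauss}).

\section{Background}\label{sec:background}

The result we improve is \cite[Thm.~4.1]{sfm}. It takes a compact $\Omega\subseteq\R^n$ and a continuous $T\colon\R^n\times\R\to\Omega$. It produces involutive networks on $\R^{2n+6}$ whose proposals from each $x\in\Omega$ converge in distribution to $T(x,\xi)$, where $\xi\sim N(0,1)$. The networks conjugate a permutation by an affine map and two additive coupling updates, and so preserve volume.

The validity of involutive proposals goes back to Tierney \cite{tierney}, and many MCMC algorithms have since been written in this form \cite{neklyudov,andrieu}. In those frameworks the auxiliary distribution is arbitrary and may itself be the desired kernel. Here it is fixed, and the network must produce the kernel. Valperga et al.\ \cite{valperga} and Egorov et al.\ \cite{egorov} parameterize smooth involutions as conjugates of a linear one, as we do. Their approximation results concern a given diffeomorphism, and do not identify the Markov kernels that can arise.

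Our constructions borrow from the theory of normalizing flows. Koehler et al.\ \cite{koehler} proved that three affine coupling layers are universal in Wasserstein distance, by discretizing some coordinates and storing information about them in others. Approximation of doubly stochastic operators by measure-preserving maps, and of such maps by permutations of cubes, is classical \cite{brown,brenier}. Geshkovski and Ruiz-Balet \cite{geshkovski} use cube permutations to approximate diffeomorphisms and their pushforwards by neural flows. We need versions of these ideas that are exactly involutive, have fixed depth, and control conditional laws and acceptance probabilities.

Volume preservation is known to have a cost. Draxler et al.\ \cite{draxler} showed by a rearrangement argument that volume-preserving flows are not universal in KL divergence. In Hybrid Monte Carlo, the change of $\log p$ in one step is limited by the fluctuations of the kinetic energy \cite{neal,betancourt}, and the method is closely related to slice sampling \cite{slice,zhang}. Our lower bounds rest on this mechanism. What we add is its exact value over all volume-preserving involutions, with rejections taken into account, and networks that approach this value. The scaling in Theorem~\ref{thm:scaled} also occurs as a variable mass in microcanonical Hamiltonian Monte Carlo \cite{robnik}.

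\section{Involutive Coupling Networks}\label{sec:nets}

Let $n,m\ge1$ and $N=n+m$. We write points of $\R^N$ as $z=(x,v)$ and $z'=(y,w)$, with \emph{state parts} $x,y\in\R^n$ and \emph{auxiliary parts} $v,w\in\R^m$. A density and its measure share a symbol, and $\gamma$ is the standard Gaussian on $\R^m$. The image of $\mu$ under $f$ is $f_\#\mu$.

For a signed measure, $\|\mu\|$ is the total mass of $|\mu|$. For probability measures, let
\[
\TV(\mu,\nu)=\tfrac12\|\mu-\nu\|,\qquad
W(\mu,\nu)=\inf_{Y\sim\mu,\;Y'\sim\nu}\E\min(1,|Y-Y'|).
\]
Both metrics are jointly convex and translation invariant. We have $W\le\TV$, and $W$ metrizes weak convergence. Convergence in $C^1_{\rm loc}$ means uniform convergence of functions and their first derivatives on compact sets.

\subsection{Coupling blocks}

We use the additive coupling layers of \cite{nice}. Fix a bounded, nonconstant, continuously differentiable activation function, such as the sigmoid.

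\begin{definition}[Templates and networks]
A \textbf{state block} and an \textbf{auxiliary block} are maps of the form
\[
S_b(x,v)=(x+b(v),\,v),\qquad A_a(x,v)=(x,\,v+a(x)),
\]
where $a$ and $b$ are $C^1$. Let $R$ negate the last coordinate of a vector. A \textbf{template of depth $\ell$} is a map $I=G^{-1}\circ R\circ G$, where $G$ is a composition of at most $\ell$ blocks. Write $\cN_\ell$ for the set of such templates in which every $a$ and $b$ is a neural network with one hidden layer.
\end{definition}

Every template is a volume-preserving involution. Since $R=\Id-2e_N\otimes e_N$ is an involutive matrix block, the members of $\cN_\ell$ are involutive networks in the sense of \cite{sfm}.

\subsection{From templates to networks}

\begin{theorem}[{Hornik \cite[Thm.~3]{hornik}}]\label{thm:hornik}
For an activation as above, every $C^1$ map between Euclidean spaces is a $C^1_{\rm loc}$ limit of neural networks with one hidden layer.
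\end{theorem}

\begin{lemma}\label{lem:realize}
Every template of depth $\ell$ is a $C^1_{\rm loc}$ limit of members of $\cN_\ell$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:hornik} to each $a$ and $b$. We have $S_b^{-1}=S_{-b}$ and $A_a^{-1}=A_{-a}$, and composition is continuous in $C^1_{\rm loc}$.
\end{proof}

To control total variation we use the following known fact. See \cite{abp} for more general results.

\begin{lemma}\label{lem:stable}
Let $\mu$ be a finite absolutely continuous measure on an open set $O\subseteq\R^s$. Suppose that $f_k\to f$ in $C^1_{\rm loc}(O;\R^t)$ and that $Df$ has rank $t$ everywhere. Then $\|(f_k)_\#\mu-f_\#\mu\|\to0$.
\end{lemma}

\begin{proof}
The claim is local, since we can cut $\mu$ into countably many pieces. Near any point we can append the same $s-t$ coordinate functions to $f$ and $f_k$ so that $Df$ becomes invertible. Dropping them afterwards does not increase the norm. After a linear change of variables in the range, we may thus assume that $s=t$, that $O$ is a ball, and that $Df$ and all $Df_k$ with $k$ large are within $1/2$ of $\Id$ in operator norm. By $L^1$ approximation we may assume that $\mu$ has a continuous density $q$.

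These maps are diffeomorphisms onto their images, and $f_k(B(z,r))\supseteq B(f_k(z),r/2)$ for each ball $B(z,r)\subseteq O$. So every $u\in f(O)$ eventually lies in $f_k(O)$, and $f_k^{-1}(u)\to f^{-1}(u)$. The densities $(q/|\det Df_k|)\circ f_k^{-1}$ therefore converge on $f(O)$ to that of $f_\#\mu$. All the measures have the same mass, so Scheff\'e's lemma applies.
\end{proof}

\section{Universality of Involutive Proposals}\label{sec:proposal}

For an involution $I$, let $Q^I_x$ be the law of the state part of $I(x,v)$ when $v\sim\gamma$. In this section we show that one auxiliary coordinate can do three jobs at once. It supplies the randomness, it records the approximate position of the state, and it tells the network whether it is running forwards or backwards.

\subsection{Proof of universality}

\begin{theorem}[Universality with minimal noise]\label{thm:proposal}
Let $K$ be a Markov kernel on $\R^n$, and suppose that either
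\begin{enumerate}
\item[(a)] $m\ge1$ and $d=W$; or
\item[(b)] $m\ge n$, $d=\TV$, and every $K_x$ has a density.
\end{enumerate}
If $x\mapsto K_x$ is $d$-continuous, then there are $I_k\in\cN_2$ such that, for every compact $\Omega\subseteq\R^n$,
\[
\sup_{x\in\Omega}d\bigl(Q^{I_k}_x,K_x\bigr)\to0 .
\]
\end{theorem}

For continuous $T$, the law of $T(x,\xi)$ is weakly continuous in $x$. So case (a) contains \cite[Thm.~4.1]{sfm}.

In outline, we cut the state space into cells separated by thin walls. The first block shifts the state by a small random amount, so that every starting state is likely to land in a cell. The second block, the reflection, and the inverse of the second block send the auxiliary variable to a distant region that identifies the cell. The first block can be prescribed freely on that region, and its inverse produces the sample.

Fix a compact $\Omega$ and $\eps>0$. Let $\tau_t$ denote translation by $t$. The map $(c,t)\mapsto(\tau_t)_\#K_c$ is $d$-continuous; in case (b) this uses the continuity of translation in $L^1$. So there is $h>0$ such that
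\begin{equation}\label{eq:h}
d\bigl((\tau_{x-c})_\#K_c,\,K_x\bigr)\le\eps
\qquad\text{whenever }x\in\Omega,\ |x-c|_\infty\le h .
\end{equation}
Let $c_1,\dots,c_q$ be the points of $h\Z^n$ within sup-distance $h$ of $\Omega$. Choose an integer $J\ge2n/\eps$. With $\Phi$ the standard normal distribution function, define the \emph{slabs}
\[
H_j=\{v\in\R^m:\ (j-1)/J<\Phi(v_m)<j/J\},\qquad j=1,\dots,J,
\]
and let $\gamma_j$ be $\gamma$ conditioned on $H_j$. The cell will depend on $v_m$, so we need samplers that work on each slab separately.

\begin{lemma}\label{lem:sampler}
For each $i$ there are an open set $O_i\subseteq\R^m$ of full measure and a smooth map $T_i\colon O_i\to\R^n$ with $d((T_i)_\#\gamma_j,K_{c_i})\le\eps$ for all $j$. In case (b), $DT_i$ has rank $n$ everywhere.
\end{lemma}

\begin{proof}
The measure $K_{c_i}$ is within $\eps$ of a finite mixture $\sum_l\lambda_l\nu_l$, where the $\nu_l$ are point masses in case (a) and uniform laws on cubes in case (b). In the coordinates $(\Phi(v_1),\dots,\Phi(v_m))$, each $\gamma_j$ is uniform on a box. Cut it along the last coordinate into open boxes of relative volumes $\lambda_l$. On the $l$th box, let $T_i$ be the appropriate constant in case (a). In case (b), let it map the first $n$ coordinates affinely onto the cube carrying $\nu_l$.
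\end{proof}

Choose a bounded open set $E$ with $\overline E\subseteq\bigcap_iO_i$ and $\gamma(E)\ge1-\eps$. Choose $r$ with $\overline E\subseteq(-r,r)^m$, and set
\[
\eta=\frac h{4r},\qquad 0<\theta<\min\Bigl(\frac h4,\frac\eta{2J}\Bigr),\qquad
C_i=\{u\in\R^n:\ |u-c_i|_\infty\le h/2-\theta\}.
\]
The cells $C_i$ are disjoint compact sets. So are $\overline E$ and the sets $R\overline E-4ri\,e_m$ for $i=1,\dots,q$. Writing $\one=(1,\dots,1)\in\R^n$, we can therefore find smooth functions $a$ and $b$ with
\begin{align*}
a(u)&=2ri\,e_m &&(u\in C_i),\\
b(v)&=\eta v_m\one &&(v\in E),\\
b(Rv-4ri\,e_m)&=\eta v_m\one+c_i-T_i(v) &&(v\in E).
\end{align*}
Define the template $I=S_b^{-1}\circ A_a^{-1}\circ R\circ A_a\circ S_b$.

\begin{lemma}\label{lem:good}
Let $x\in\Omega$. For all but at most $2n$ indices $j$, there is $i=i(j)$ with $|x-c_i|_\infty\le h$ such that the state part of $I(x,v)$ is $T_i(v)+x-c_i$ for all $v\in H_j\cap E$.
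\end{lemma}

\begin{proof}
Call the open intervals of radius $\theta$ around the points of $h(\Z+\frac12)$ \emph{walls}. As $s$ ranges over $(-r,r)$, each coordinate of $x+\eta s\one$ sweeps an interval of length $h/2<h-2\theta$. It therefore meets at most one wall. It does so for $s$ in an interval of length at most $2\theta/\eta<1/J$. The normal density is below $1$, so this interval has Gaussian mass below $1/J$ and meets the $v_m$-ranges of at most two slabs. Discard these slabs, at most $2n$ in all.

On any other slab, the points $u=x+\eta v_m\one$ with $|v_m|<r$ form a connected set that avoids the walls. They lie in one cell $C_i$, and $|x-c_i|_\infty\le h/4+h/2$. (If there are no such points, take any $c_i$ within $h$ of $x$.) For $v\in H_j\cap E$, the first four factors of $I$ act by
\[
(x,v)\mapsto(u,v)\mapsto(u,v+2ri\,e_m)\mapsto(u,Rv-2ri\,e_m)\mapsto(u,Rv-4ri\,e_m).
\]
The last factor gives the state $u-b(Rv-4ri\,e_m)=T_i(v)+x-c_i$.
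\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proposal}]
By Lemma~\ref{lem:realize}, take $I_k\in\cN_2$ with $I_k\to I$ in $C^1_{\rm loc}$. We claim that
\[
\limsup_k\ \sup_{x\in\Omega}d(Q^{I_k}_x,K_x)\le4\eps .
\]
By compactness, it is enough to bound $\limsup d(Q^{I_k}_{x_k},K_{x_k})$ along any subsequence on which $x_k\to x$ in $\Omega$.

Apply Lemma~\ref{lem:good} to $x$. For each discarded $j$, pick any $i(j)$ with $|x-c_{i(j)}|_\infty\le h$. Define $f(v)=T_{i(j)}(v)+x-c_{i(j)}$ almost everywhere on each $H_j$. Lemma~\ref{lem:sampler}, \eqref{eq:h} and convexity give $d(f_\#\gamma,K_x)\le2\eps$.

Let $O$ be the union of the sets $H_j\cap E$ over the indices not discarded. It is open, and $\gamma(O)\ge1-2\eps$. Let $f_k(v)$ be the state part of $I_k(x_k,v)$ for $v\in O$, and let $f_k=f$ elsewhere. Then $d(Q^{I_k}_{x_k},(f_k)_\#\gamma)\le2\eps$, and $f_k\to f$ in $C^1_{\rm loc}(O)$. Hence $d((f_k)_\#\gamma,f_\#\gamma)\to0$, by dominated convergence in case (a) and by Lemma~\ref{lem:stable} in case (b). Since $d(K_{x_k},K_x)\to0$, the claim follows.

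To finish, apply the claim with $\Omega=[-l,l]^n$ and $\eps=1/l$, and select one network for each $l$.
\end{proof}

\subsection{The dimensions and the depth are optimal}

Consider the kernel that sends every state to $0$. With no auxiliary variable it cannot be approximated, even pointwise. Indeed, if volume-preserving bijections of $\R^n$ tended to $0$ pointwise on the unit ball, they would eventually map almost all of its volume into the ball of radius $1/2$. It also cannot be approximated at depth $1$, for any $m$. There the proposed state is $x$ or $x+b(v)-b(Rv)$, so $Q^I_x=(\tau_x)_\#Q^I_0$.

If $m<n$ and $I$ is locally Lipschitz, then $Q^I_x$ is carried by a locally Lipschitz image of $\R^m$, which is a null set. So it has total variation distance $1$ from every density. Finally, the continuity hypothesis in case (a) is necessary, because each $Q^I$ is weakly continuous and locally uniform limits inherit this.

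\section{Limits of Metropolis-Corrected Kernels}\label{sec:closure}

We now include the accept--reject step. Let $\rho$ be any probability density on $\R^N$, and let $p$ be its state marginal. From $x$, the chain draws $v$ with density $\rho(x,\cdot)/p(x)$ and computes $(y,w)=I(x,v)$. It moves to $y$ with probability $\min(1,\rho(y,w)/\rho(x,v))$, and otherwise stays at $x$. Call this kernel $M^I$. We will show that its limits are obtained by replacing the graph of $I$ by a symmetric measure.

\begin{definition}[Matchings and flows]
A \textbf{matching} is a Borel measure $\Gamma$ on $\R^N\times\R^N$ that is invariant under $(z,z')\mapsto(z',z)$ and whose marginals are at most Lebesgue measure. For an integrable $\sigma\ge0$ on $\R^N$, the \textbf{flow} $F^\sigma_\Gamma$ is the image of the measure $\min(\sigma(z),\sigma(z'))\,\Gamma(dz,dz')$ under $(z,z')\mapsto(x,y)$. Write $F_\Gamma=F^\rho_\Gamma$.
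\end{definition}

The marginals of $F_\Gamma$ are at most $p$. Putting the missing mass on the diagonal defines a $p$-reversible kernel $M^\Gamma$, up to $p$-null sets. With $p\otimes M$ denoting $p(dx)M_x(dy)$, it satisfies
\begin{equation}\label{eq:M}
\int\varphi\,d(p\otimes M^\Gamma)=\int\varphi(x,x)\,p(dx)+\int\bigl(\varphi(x,y)-\varphi(x,x)\bigr)\,dF_\Gamma
\end{equation}
for bounded measurable $\varphi$.

We identify a volume-preserving Borel involution $I$ with the image of Lebesgue measure under $z\mapsto(z,I(z))$, which is a matching. Then \eqref{eq:M} gives the kernel $M^I$ above, and $\|F_I\|$ is its stationary acceptance rate.

We compare kernels by
\[
\oW(K,M)=\int W(K_x,M_x)\,p(dx),\qquad
\oTV(K,M)=\int\TV(K_x,M_x)\,p(dx)=\TV(p\otimes K,p\otimes M).
\]
We say that $K$ \emph{has a density off the diagonal} if $p\otimes K$ is absolutely continuous on $\{x\ne y\}$. This holds for every Metropolis--Hastings kernel with a proposal density.

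\subsection{Proof of the characterization}

\begin{theorem}[The limits are the kernels of matchings]\label{thm:closure}
Let $m\ge1$, and let $\rho$ be any probability density on $\R^N$.
\begin{enumerate}
\item[(a)] For every matching $\Gamma$ there are $I_k\in\cN_4$ with $\oW(M^{I_k},M^\Gamma)\to0$ and $\|F_{I_k}\|\to\|F_\Gamma\|$.
\item[(b)] If $\Gamma_k$ are matchings and $\oW(M^{\Gamma_k},K)\to0$, then $K=M^\Gamma$ for some matching $\Gamma$.
\item[(c)] Suppose that $M^\Gamma$ has a density off the diagonal. If $m\ge n$, there are $I_k\in\cN_4$ with $\oTV(M^{I_k},M^\Gamma)\to0$. If $m<n$, no such sequence exists unless $M^\Gamma$ is the identity kernel.
\end{enumerate}
\end{theorem}

The plan is to replace $\rho$ by a step function and $\Gamma$ by an exchange of finitely many boxes. Four blocks perform all the exchanges simultaneously. When $m\ge n$, each exchange includes a quarter turn, which spreads the proposed state uniformly over a grid cube.

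From $|\min(s,t)-\min(s',t')|\le|s-s'|+|t-t'|$ and the bound on the marginals, every matching satisfies
\begin{equation}\label{eq:perturb}
\|F^\rho_\Gamma-F^\sigma_\Gamma\|\le2\|\rho-\sigma\|_{L^1}.
\end{equation}

Fix $1$-Lipschitz functions $f_1=1,f_2,f_3,\dots$ from $\R^n$ to $[-1,1]$ whose integrals determine weak convergence of probability measures. For a signed measure $F$ on $\R^n\times\R^n$, let $Ff$ be the signed measure $B\mapsto\int1_B(x)f(y)\,dF$. Set
\[
\|F\|_w=\sum_{i\ge1}2^{-i}\|Ff_i\|\le\|F\|.
\]
Let $P_h$ denote the averaging of a measure or function over the half-open cubes of the grid of mesh $h$, in any dimension. It does not increase $\|\cdot\|$, and $\|P_h\mu-\mu\|\to0$ as $h\to0$ when $\mu$ is absolutely continuous.

\begin{lemma}\label{lem:flows}
If $\|F_{\Gamma_k}-F_\Gamma\|\to0$, then $\oTV(M^{\Gamma_k},M^\Gamma)\to0$. If $\|F_{\Gamma_k}-F_\Gamma\|_w\to0$, then $\oW(M^{\Gamma_k},M^\Gamma)\to0$ and $\|F_{\Gamma_k}\|\to\|F_\Gamma\|$. Moreover, $\|P_hF_\Gamma-F_\Gamma\|_w\to0$ as $h\to0$.
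\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:M}. For the second, \eqref{eq:M} gives
\[
(M^\Gamma f-f)\,p=F_\Gamma f-f\cdot F_\Gamma1 .
\]
So $M^{\Gamma_k}f_i\to M^\Gamma f_i$ in $L^1(p)$ for each $i$. Every subsequence has a further subsequence along which this convergence holds $p$-almost everywhere for all $i$. Along it, $W(M^{\Gamma_k}_x,M^\Gamma_x)\to0$ almost everywhere, and dominated convergence applies. The masses converge because $f_1=1$.

For the third claim, write $F=F_\Gamma$ and observe that $(P_hF)f=P_h(F(P_hf))$. Hence
\[
\|(P_hF)f_i-Ff_i\|\le h\sqrt n+\|P_h(Ff_i)-Ff_i\|,
\]
which tends to $0$ because $Ff_i$ is absolutely continuous.
\end{proof}

All our boxes have sides parallel to the axes. Let $B$ be a box with center $z_B$, and let $B'$ be a translate of it. If $m<n$, set $L_B=\Id$. If $m\ge n$, let $L_B$ be the quarter turn
\[
(x_j,v_j)\mapsto(\kappa_jv_j,\,-x_j/\kappa_j),\qquad j=1,\dots,n,
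\]
with the other coordinates fixed. Here $\kappa_j$ is the side length of $B$ along $x_j$ divided by its side length along $v_j$. Both $L_B$ and $R$ preserve $B-z_B$. The \emph{exchange} of $B$ and $B'$ is the map
\[
z\mapsto z_{B'}+RL_B(z-z_B)
\]
from $B$ onto $B'$, together with its inverse on $B'$.

\begin{lemma}\label{lem:boxes}
Let $B_1,B_1',\dots,B_s,B_s'$ be disjoint compact boxes, with $B_i'$ a translate of $B_i$. Suppose that any two of them have equal or disjoint state projections. Then some template of depth $4$ agrees with the exchange of $B_i$ and $B_i'$ for every $i$.
\end{lemma}

\begin{proof}
Let $t$ exceed all side lengths. It suffices to find a composition $G$ of four blocks with
\begin{equation}\label{eq:G}
G(z)=L_{B_i}(z-z_{B_i})+it\,e_N\ \text{ on }B_i,\qquad
G(z)=z-z_{B_i'}-it\,e_N\ \text{ on }B_i' .
\end{equation}
Indeed, we then have $RG(z)=G(z_{B_i'}+RL_{B_i}(z-z_{B_i}))$ on $B_i$.

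On each box, the linear part of \eqref{eq:G} has the form $S_\beta A_\alpha S_\beta$ with $\alpha,\beta$ linear. For the identity, take $\alpha=0$ and $\beta=0$. For the quarter turn, take $\beta(v)_j=\kappa_jv_j$ and $\alpha(x)_j=-x_j/\kappa_j$ for $j\le n$, and $\alpha(x)_j=0$ for $j>n$.

If finitely many compact sets have disjoint auxiliary projections, then one smooth state block can act on each as any prescribed affine state block. The same holds with the two roles reversed. We use this four times, each time on the current images of the boxes.
\begin{enumerate}
\item Boxes with the same state projection already have disjoint auxiliary projections. An auxiliary block translates each such group so that all auxiliary projections become disjoint.
\item A state block applies to each set its $S_\beta$, and a translation that makes all state projections disjoint.
\item An auxiliary block applies to each set its $A_\alpha$ and a translation. The remaining factor $S_\beta$ does not affect auxiliary parts, so we can choose the translation to make the auxiliary part agree with \eqref{eq:G}. By the choice of $t$, the auxiliary projections are again disjoint.
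\item A state block applies to each set its $S_\beta$, and the translation that makes the state part agree with \eqref{eq:G}.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:step}
Let $\sigma\ge0$ be constant on each grid cube of mesh $h$ and zero on all but finitely many, with $\int\sigma\le1$. For every matching $\Gamma$ and $\eps>0$, there is $I\in\cN_4$ such that
\[
\|F^\sigma_I-P_hF^\sigma_\Gamma\|\le\eps\ \text{ if }m\ge n,\qquad
\|F^\sigma_I-P_hF^\sigma_\Gamma\|_w\le\eps+h\sqrt n\ \text{ if }m<n .
\]
\end{lemma}

\begin{proof}
For a grid cube $C\subseteq\R^N$, let $\sigma_C$ be the value of $\sigma$ on it and let $X_C$ be its state projection. Then
\begin{equation}\label{eq:block}
P_hF^\sigma_\Gamma=\sum_{C,C'}\Gamma(C\times C')\min(\sigma_C,\sigma_{C'})\,\mathrm{Unif}(X_C\times X_{C'}).
\end{equation}

Call $C$ active if $\sigma_C>0$. Cut each active $C$ along the last coordinate into one box of volume $\Gamma(C\times C')$ for each active $C'\ne C$, two boxes of volume $\Gamma(C\times C)/2$, and a remainder. This is possible because $\sum_{C'}\Gamma(C\times C')\le h^N$. Ignore boxes of volume zero.

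Pair the box for $(C,C')$ with the box for $(C',C)$; they are translates because $\Gamma$ is symmetric. Pair the two boxes for $(C,C)$ with each other. Pair each remainder with its translate by one large integer multiple of $he_N$, chosen so that all these translates lie in inactive cubes. Let $I_0$ exchange the interiors of paired boxes and fix all other points. It is a volume-preserving involution.

A box $B\subseteq C$ with partner in $C'$ contributes to $F^\sigma_{I_0}$ the mass $|B|\min(\sigma_C,\sigma_{C'})$, distributed as $(x,y)$ for $z$ uniform in $B$. If $m\ge n$, then $y$ is an invertible affine function of $(v_1,\dots,v_n)$. So $z\mapsto(x,y)$ has rank $2n$, and $(x,y)$ is uniform on $X_C\times X_{C'}$. By \eqref{eq:block}, $F^\sigma_{I_0}=P_hF^\sigma_\Gamma$. If $m<n$, then $x$ is still uniform on $X_C$, and $y\in X_{C'}$. So $\|F^\sigma_{I_0}-P_hF^\sigma_\Gamma\|_w\le h\sqrt n$.

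Shrink all the boxes about their centers by a common factor, so close to $1$ that the union $O$ of their interiors satisfies $\int_{O^c}\sigma\le\eps/3$. The closed shrunken boxes satisfy the hypotheses of Lemma~\ref{lem:boxes}, and their exchanges are restrictions of $I_0$. By Lemma~\ref{lem:realize}, there are $I_k\in\cN_4$ with $I_k\to I_0$ in $C^1_{\rm loc}(O)$.

For $z\in O$, the point $I_0(z)$ is interior to a grid cube. So $\min(\sigma,\sigma\circ I_k)\to\min(\sigma,\sigma\circ I_0)$ pointwise on $O$, and hence in $L^1(O)$. The contribution of $O$ to $F^\sigma_{I_k}$ therefore converges to its contribution to $F^\sigma_{I_0}$. This holds in $\|\cdot\|_w$ by dominated convergence, and for $m\ge n$ it holds in $\|\cdot\|$ by Lemma~\ref{lem:stable}. The set $O^c$ contributes mass at most $\eps/3$ to each flow. Take $I=I_k$ with $k$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
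(a) Let $\sigma_h$ equal $P_h\rho$ on the grid cubes that meet the ball of radius $1/h$ about $0$, and let it vanish elsewhere. Then $\sigma_h\to\rho$ in $L^1$. Take $I_h$ from Lemma~\ref{lem:step} with $\eps=h$. Using \eqref{eq:perturb} twice,
\begin{equation}\label{eq:final}
\|F_{I_h}-F_\Gamma\|_w\le4\|\rho-\sigma_h\|_{L^1}+h+h\sqrt n+\|P_hF_\Gamma-F_\Gamma\|_w .
\end{equation}
Now let $h\to0$ and apply Lemma~\ref{lem:flows}.

(b) Matchings are uniformly bounded on compact sets, so a subsequence of $\Gamma_k$ converges vaguely to a measure $\Gamma$. Symmetry and the upper bound on the marginals pass to the limit, so $\Gamma$ is a matching. Let $\varphi$ be bounded and Lipschitz, and let $\sigma\ge0$ be continuous with compact support. Then $\varphi(x,y)\min(\sigma(z),\sigma(z'))$ is continuous with compact support, so $\int\varphi\,dF^\sigma_{\Gamma_k}\to\int\varphi\,dF^\sigma_\Gamma$. By \eqref{eq:perturb}, the same holds with $\rho$ in place of $\sigma$. By \eqref{eq:M}, $\int\varphi\,d(p\otimes M^{\Gamma_k})\to\int\varphi\,d(p\otimes M^\Gamma)$. The hypothesis says that these integrals also tend to $\int\varphi\,d(p\otimes K)$. So $p\otimes K=p\otimes M^\Gamma$.

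(c) Restricting $\Gamma$ to $\{x\ne y\}$ leaves $M^\Gamma$ unchanged and makes $F_\Gamma$ absolutely continuous. If $m\ge n$, then \eqref{eq:final} holds with $\|\cdot\|$ in place of $\|\cdot\|_w$, and its right side still tends to $0$. If $m<n$ and $I\in\cN_4$, then $F_I$ is carried by a $C^1$ image of $\R^{n+m}$ in $\R^{2n}$, which is a null set. So $\oTV(M^I,M^\Gamma)\ge(p\otimes M^\Gamma)(\{x\ne y\})$.
\end{proof}

\section{Universality of Involutive Neural MCMC}\label{sec:gauss}

Every limit in Theorem~\ref{thm:closure} is $p$-reversible. We now ask whether every $p$-reversible kernel $K$ is a limit when the noise is Gaussian. Throughout, $p$ is an arbitrary probability density on $\R^n$.

Let $\Gamma_K$ be the image of the measure $p(dx)\,K_x(dy)\,du$ on $\R^n\times\R^n\times\R^m$ under
\[
(x,y,u)\mapsto\bigl((x,\,p(x)^{1/m}u),\ (y,\,p(y)^{1/m}u)\bigr).
\]
It is symmetric because $K$ is reversible. The substitution $v=p(x)^{1/m}u$ shows that its marginal is Lebesgue measure on $\{p>0\}\times\R^m$. So $\Gamma_K$ is a matching, and
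\begin{equation}\label{eq:GK}
F_{\Gamma_K}(dx,dy)=\Bigl(\int\min\bigl(\rho(x,p(x)^{1/m}u),\,\rho(y,p(y)^{1/m}u)\bigr)\,du\Bigr)\,p(dx)\,K_x(dy).
\end{equation}

\subsection{Scaled Gaussian noise gives every reversible kernel}

\begin{theorem}[Universality after the correction]\label{thm:scaled}
Let $m\ge1$, let $\tilde p=cp$ for any constant $c>0$, and draw the auxiliary variable at $x$ from $N(0,\tilde p(x)^{2/m}\Id_m)$. For every $p$-reversible kernel $K$, there are $I_k\in\cN_4$ with $\oW(M^{I_k},K)\to0$ and with acceptance rates tending to $1$. If $m\ge n$ and $K$ has a density off the diagonal, there are also $I_k\in\cN_4$ with $\oTV(M^{I_k},K)\to0$.
\end{theorem}

\begin{proof}
Here $\rho(x,p(x)^{1/m}u)=c^{-1}\gamma(c^{-1/m}u)$, which does not depend on $x$ and has integral $1$. By \eqref{eq:GK}, $F_{\Gamma_K}=p\otimes K$. Apply Theorem~\ref{thm:closure}.
\end{proof}

The scaling uses only the unnormalized density, which the accept--reject step evaluates anyway.

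\subsection{Standard Gaussian noise leaves an error of order $m^{-1/2}$}

From now on $\rho(x,v)=p(x)\gamma(v)$, as in \cite{sfm}. Let $U=-\log p$, and define
\[
\delta_m(t)=\TV\bigl(N(0,\Id_m),\,N(0,e^{2t/m}\Id_m)\bigr),\qquad
\cE_m(p)=\sup\ \E\,\delta_m\bigl(U(X)-U(Y)\bigr),
\]
where the supremum is over exchangeable pairs $(X,Y)$ with $X\sim p$. Let $u_0$ be a median of $U(X)$, and set $D=\E|U(X)-u_0|\in[0,\infty]$.

\begin{theorem}[Exact worst-case error]\label{thm:error}
Let $m\ge1$.
\begin{enumerate}
\item[(a)] The largest distance from a $p$-reversible kernel $K$ to the set of limits is
\[
\sup_K\ \inf_\Gamma\ \oTV(M^\Gamma,K)=\cE_m(p).
\]
\item[(b)] If $m\ge n$ and $K$ ranges over $p$-reversible kernels with a density off the diagonal, then
\[
\sup_K\ \inf_{I\in\cN_4}\ \oTV(M^I,K)=\cE_m(p).
\]
The value is the same if $I$ ranges over all volume-preserving Borel involutions.
\item[(c)] We have $\cE_m(p)=0$ if and only if $p$ is uniform on some set. Moreover,
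\[
\cE_m(p)\le\frac{2D}{\sqrt{\pi m}},\qquad\lim_{m\to\infty}\sqrt{\pi m}\;\cE_m(p)=2D .
\]
\end{enumerate}
\end{theorem}

The upper bounds come from $\Gamma_K$. For the lower bounds, we show that every step, accepted or rejected, conserves the sum of $U$ and a Gamma variable. The bounds meet because rescaling a Gaussian costs exactly as much total variation as shifting this variable. Its density is
\[
g(r)=\frac{r^{m/2}e^{-r}}{(m/2)!}\,1_{r>0},
\]
with mean and variance $m/2+1$.

\begin{lemma}\label{lem:delta}
If $\zeta\sim g$, then $\delta_m(t)$ is the total variation distance between the laws of $\zeta$ and $\zeta+t$. The function $\delta_m$ is even and $(\pi m)^{-1/2}$-Lipschitz, and $\sqrt{\pi m}\,\delta_m(t)\to|t|$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Let $V_t(s)$ be the volume of the set where the density of $N(0,e^{2t/m}\Id_m)$ exceeds $s$. These sets are concentric balls, so
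\[
1-\delta_m(t)=\int_0^\infty\min(V_0(s),V_t(s))\,ds .
\]
At $s=(2\pi)^{-m/2}e^{-r}$, the ball has radius $e^{t/m}\sqrt{2(r-t)_+}$, which gives $sV_t(s)=g(r-t)$. Since $|ds|=s\,dr$, the integral equals $\int\min(g(r),g(r-t))\,dr$. This proves the first claim and evenness.

As $g$ is log-concave, $g(r)-g(r-t)$ changes sign only once. Hence $\delta_m(t)=\max_r\int_r^{r+|t|}g$. By Stirling's formula, $\max g=g(m/2)$ is at most $(\pi m)^{-1/2}$ and is asymptotic to it. So $\delta_m(t)\le|t|/\sqrt{\pi m}$, and the triangle inequality gives the Lipschitz bound. The limit holds because $g(m/2+s)/g(m/2)\to1$ locally uniformly in $s$.
\end{proof}

\begin{lemma}\label{lem:energy}
For every matching $\Gamma$ there are random variables $X,Y,\zeta,\zeta'$ such that $(X,Y)\sim p\otimes M^\Gamma$, each of $(X,\zeta)$ and $(Y,\zeta')$ has the product law $p\times g$, and
\[
U(X)+\zeta=U(Y)+\zeta' .
\]
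\end{lemma}

\begin{proof}
We add a slice variable, as in \cite{slice}. Consider the measure
\[
1_{\{0<s<\min(\rho(z),\rho(z'))\}}\,\Gamma(dz,dz')\,ds .
\]
Its $(z,s)$-marginal is at most the uniform probability measure on $\{0<s<\rho(z)\}$. Add the difference on the set $\{z'=z\}$. This gives the law of a triple $(Z,Z',S)$ in which both $(Z,S)$ and $(Z',S)$ are uniform under the graph of $\rho$. By construction, the state parts $(X,Y)$ of $(Z,Z')$ have law $p\otimes M^\Gamma$.

Write $Z=(X,V)$ and set $\zeta=|V|^2/2+\log(\rho(Z)/S)$. The two summands and $X$ are independent. The first summand is Gamma with shape $m/2$ and the second is standard exponential, so $\zeta\sim g$. Also $U(X)+\zeta=-\log S-\frac m2\log2\pi$. Define $\zeta'$ from $(Z',S)$ in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
\emph{Upper bounds in (a) and (b).} The function $u\mapsto\rho(x,p(x)^{1/m}u)$ is the density of $N(0,e^{2U(x)/m}\Id_m)$. So \eqref{eq:GK} reads
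\[
F_{\Gamma_K}=\bigl(1-\delta_m(U(x)-U(y))\bigr)\,p\otimes K .
\]
Thus $p\otimes M^{\Gamma_K}$ is obtained from $p\otimes K$ by moving mass at most $\cE_m(p)$ to the diagonal. If $K$ has a density off the diagonal, so does $M^{\Gamma_K}$, and Theorem~\ref{thm:closure}(c) applies when $m\ge n$.

\emph{Lower bounds in (a) and (b).} Let $\lambda$ be the law of an exchangeable pair with marginals $p$, and let $\eta>0$. For $i,j\in\Z$, set $B_i=\{i\eta\le U<(i+1)\eta\}$ and $\lambda_{ij}=\lambda(B_i\times B_j)$. Since $p$ has no atoms, we can partition $B_i$, up to a $p$-null set, into sets $B_{ij}^+$ and $B_{ij}^-$ of $p$-mass $\lambda_{ij}/2$, where $j$ ranges over the indices with $\lambda_{ij}>0$. For $x\in B_{ij}^\pm$, let $K_x$ be $p$ conditioned on $B_{ji}^\mp$. This kernel is reversible and has a density.

Let $\Gamma$ be any matching, and take $X,Y,\zeta,\zeta'$ from Lemma~\ref{lem:energy}. Write $H=U(X)+\zeta=U(Y)+\zeta'$. Fix $i$, $j$ and a sign. Let $\alpha$ be the law of $H$ given $X\in B_{ij}^\pm$, and let $\beta$ be its law given $Y\in B_{ji}^\mp$. By independence and Lemma~\ref{lem:delta}, $\alpha$ and $\beta$ are within total variation distance $\eta$ of the laws of $\zeta+i\eta$ and $\zeta+j\eta$, respectively. The measure $\Pr(X\in B_{ij}^\pm,\,Y\in B_{ji}^\mp,\,H\in\cdot\,)$ is at most $\frac12\lambda_{ij}\alpha$ and at most $\frac12\lambda_{ij}\beta$. Therefore
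\[
\Pr(X\in B_{ij}^\pm,\,Y\in B_{ji}^\mp)\le\tfrac12\lambda_{ij}\bigl(1-\TV(\alpha,\beta)\bigr)
\le\tfrac12\lambda_{ij}\bigl(1-\delta_m((i-j)\eta)+2\eta\bigr).
\]
The union of the sets $B_{ij}^\pm\times B_{ji}^\mp$ has probability $1$ under $p\otimes K$. Summing gives
\[
\oTV(M^\Gamma,K)\ge\sum_{i,j}\lambda_{ij}\,\delta_m((i-j)\eta)-2\eta
\ge\int\delta_m(U(x)-U(y))\,d\lambda-3\eta .
\]
The kernel $K$ does not depend on $\Gamma$. Let $\eta\to0$ and take the supremum over $\lambda$.

\emph{Part (c).} If $U(X)$ is almost surely constant, then $\cE_m(p)=0$. Otherwise an independent pair shows that $\cE_m(p)>0$. The upper bound follows from Lemma~\ref{lem:delta} and
\[
|U(X)-U(Y)|\le|U(X)-u_0|+|U(Y)-u_0| .
\]
To get equality here, split $\R^n$ into two sets of $p$-mass $1/2$, with $U\le u_0$ on one and $U\ge u_0$ on the other. Draw $Y$ from $p$ conditioned on the set that does not contain $X$. For this pair, Fatou's lemma and Lemma~\ref{lem:delta} give $\liminf_m\sqrt{\pi m}\,\cE_m(p)\ge2D$.
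\end{proof}

Every log-concave density on $\R^n$ has $\Var U(X)\le n$, by a theorem of Nguyen and Wang \cite[Thm.~2.3]{fmw}. For such targets $D\le\sqrt n$, so $m\ge4n/(\pi\eps^2)$ standard Gaussians make the worst-case error at most $\eps$. The next result shows that linear growth in $n$ can be necessary even if the only kernel we want is independent sampling.

\begin{corollary}\label{cor:corr}
Suppose that $\nu=\Var U(X)$ is positive and finite. For every matching $\Gamma$ and $(X,Y)\sim p\otimes M^\Gamma$,
\[
\operatorname{Corr}\bigl(U(X),U(Y)\bigr)\ge\frac{2\nu-m-2}{2\nu+m+2}.
\]
In particular, if $m<2\nu-2$, the kernel $K_x=p$ is not a $\oW$-limit of kernels $M^I$.
\end{corollary}

\begin{proof}
Let $k=m/2+1$. With the variables of Lemma~\ref{lem:energy}, set
\[
\xi=\frac{kU(X)-\nu\zeta}{k+\nu},\qquad\xi'=\frac{kU(Y)-\nu\zeta'}{k+\nu}.
\]
Then $U(X)-U(Y)=\xi-\xi'$ and $\Var\xi=\Var\xi'=k\nu/(k+\nu)$. So
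\[
2\nu\bigl(1-\operatorname{Corr}(U(X),U(Y))\bigr)=\Var(\xi-\xi')\le\frac{4k\nu}{k+\nu},
\]
which is the stated bound. The last claim follows from Theorem~\ref{thm:closure}(b).
\end{proof}

The product Laplace density $2^{-n}e^{-|x|_1}$ has $\nu=n$. With $m=n+6$, the correlation is at least $(n-8)/(3n+8)$, whatever the volume-preserving network. For the standard Gaussian target, $\nu=n/2$, so independent sampling requires $m\ge n-2$. This is sharp to within $2$, because the swap $(x,v)\mapsto(v,x)$ achieves it with $m=n$.

\section{Discussion}

This paper has found the least number of auxiliary variables for which involutive proposals are universal: one for weak convergence, and $n$ for total variation. It has also described everything that volume-preserving involutions can approximate once rejections are included, and has shown that networks of depth four approximate all of it. With standard Gaussian noise there is an error that no added width or depth can remove. It can be reduced by adding auxiliary variables, or eliminated by scaling them with the target density.

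Several questions remain. We give no bounds on widths or weights, and the networks we construct may be badly conditioned. Convergence of the corrected kernels is averaged over the target, so it does not by itself give a spectral gap or a bound from the worst starting state. We do not know whether depth four is minimal in total variation. We have also not tested whether the scaled noise of Theorem~\ref{thm:scaled} makes training easier in practice.

\end{document}
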